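\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Conditional mean-variance portfolio selection with bounded random coefficients: solvability on every horizon under nondegenerate idiosyncratic risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
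\maketitle

\begin{abstract}
This paper studies mean-variance portfolio selection when risk is the expected conditional variance of terminal wealth, given an observation that consists of a common noise plus a bounded exogenous drift. The interest rate, risk premia and volatilities are bounded and may depend on all the noise in the market. We prove that, if the common noise carries at most a fraction $\rho^2<1$ of the instantaneous variance of every portfolio, and the total volatility is nondegenerate, then the criterion is uniformly convex on every finite horizon. Hence efficient strategies exist and are unique, and the associated conditional mean-field forward-backward system is uniquely solvable, without a control penalty or a smallness assumption. For observed volatilities, $\rho<1$ is also necessary for uniform convexity under all bounded rates and premia. For a driftless observation, with the horizon and coefficient bounds fixed, we find three regimes for the largest squared conditional Sharpe ratio as $\gamma=1-\rho^2\to0$. It has order $\gamma^{-1}$ if all coefficients are observed. Its logarithm has order $\gamma^{-1/2}$ if only the interest rate need be observed, and order $\gamma^{-1}$ in general. Finally, the corresponding problem for $N$ accounts is always solvable once $N\ge e^{C/\gamma}$, whereas for small $\gamma$ it can be unbounded below for every $N\le e^{c/\gamma}$.
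\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item Under nondegenerate idiosyncratic risk, conditional variance controls the whole portfolio.
\item The bounded market coefficients need not be adapted to the conditioning filtration.
\item Three growth regimes for the conditional Sharpe ratio under common noise.
\item An exponentially large critical population size for worst-case solvability.
\end{itemize}

\section{Introduction}\label{sec1}

The continuous-time version of Markowitz's problem \cite{M1952} was solved by Zhou and Li \cite{ZL2000} for deterministic coefficients, and in \cite{LZ2002,KT2002,L2004} for bounded random ones. We consider the latter market, driven by a Brownian motion $W=(W^0,W^1)$ with a common part $W^0$ and an idiosyncratic part $W^1$. There is a bond with interest rate $r$, and there are $d$ stocks with a row vector $B$ of excess returns and a volatility matrix $\sigma=(\sigma^0,\sigma^1)$. Holding the amounts $u_t\in\R^d$ in the stocks produces the wealth
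\begin{equation}\label{wealth}
\dd x_t=(r_tx_t+B_tu_t)\,\dd t+u_t^\top\sigma_t^0\,\dd W_t^0+u_t^\top\sigma^1_t\,\dd W_t^1,\qquad x_0=a.
\end{equation}
The market environment, for example a set of indices or economic factors, is recorded by
\begin{equation}\label{obs}
Y_t=\int_0^th_s\,\dd s+W_t^0,
\end{equation}
which generates a filtration $\GG=\{\G_t\}$. We call a process \emph{observed} if it is $\GG$-progressive. The conditional mean-variance problem charges only for the risk that the environment does not explain. For $\lambda\ge0$, it asks to minimize
\begin{equation}\label{cmv}
\V(x_T)-\lambda\E x_T,\qquad\text{where}\quad \V(\xi):=\E\big[\mathrm{Var}(\xi\mid\G_T)\big].
\end{equation}
A minimizer is called an efficient strategy. When $h=0$, the same criterion describes a manager of many accounts who trades the average return against the dispersion across accounts.

Li, Shi and Wu \cite{LSW2026} wrote the unconditional problem as a forward-backward control problem whose cost couples $x_T$ with the initial value of a backward state. They proposed extending this connection to conditional mean-field systems and partial information. The reformulation itself carries over. If $h=0$ and $\{\F_t\}$ is the filtration of $W$, then $y_t=\E[x_T\mid\F_t\vee\G_T]$ turns \eqref{cmv} into
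\begin{equation}\label{fb}
\text{minimize }\ \E\big[(x_T-y_0)^2-\lambda x_T\big]\quad\text{subject to \eqref{wealth} and}\quad \dd y_t=z_t\,\dd W_t^1,\quad y_T=x_T.
\end{equation}
The question is whether this problem has a solution. The initial value $y_0=\E[x_T\mid\G_T]$ now ranges over an infinite-dimensional space of claims that carry no risk in \eqref{cmv}. Absence of arbitrage does not prevent zero-cost portfolios from approximating such claims. Indeed, the sum of a space of trading gains and a space of static claims need not be closed \cite{ALS2017}.

Conditional mean-field linear-quadratic (LQ) control has been developed by splitting the state into its conditional mean and the deviation from it \cite{P2016,PW2017,HFG2026}. Guo, Wang and Wang \cite{GWW2026} allow indefinite weights and solve a conditional mean-variance problem given the history of a regime process. The splitting closes when the coefficients are adapted to the conditioning filtration. Fully random coefficients are treated in \cite{XX2025,SXZ2026}, where the mean-field terms are ordinary expectations. In \eqref{cmv} the two difficulties meet, and there is no penalty on the control. Write $\hat x_t=\E[x_t\mid\G_t]$. If $r$ is not observed, the equation for $x-\hat x$ contains the source term $(r-\hat r)\hat x$. The criterion controls $x-\hat x$ at time $T$, whereas $\hat x$ is known at time $0$, and energy estimates for this pair do not close on long horizons.

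The paper makes three contributions. In all of them the coefficients are bounded and $\sigma\sigma^\top$ is uniformly positive definite. The number $\rho^2$ bounds the share of $W^0$ in the instantaneous variance of every portfolio, and $\gamma=1-\rho^2$.

\medskip\noindent (i) If $\rho<1$, then on every finite horizon
\begin{equation}\label{introineq}
\E x_T^2+\E\int_0^T|\sigma_t^\top u_t|^2\dd t\le e^{C/\gamma}\big(a^2+\V(x_T)\big).
\end{equation}
No coefficient has to be observed. This yields unique solvability of \eqref{cmv}, of a class of convex problems with initial-terminal coupling, and of their forward-backward optimality systems. It also gives the efficient frontier. For observed volatilities, an estimate of this type holds for all rates and premia only if $\rho<1$.

\medskip\noindent (ii) For $h=0$, with the horizon and coefficient bounds fixed, we determine how large the squared conditional Sharpe ratio $\Theta$ can be as $\gamma\to0$:
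\begin{center}
\begin{tabular}{ll}
\hline
coefficients required to be observed & largest $\Theta$\\
\hline
$r$, $B$ and $\sigma$ & $\Theta\asymp\gamma^{-1}$\\
$r$ only & $\log\Theta\asymp\gamma^{-1/2}$\\
none & $\log\Theta\asymp\gamma^{-1}$\\
\hline
\end{tabular}
\end{center}
In particular, the exponent $C/\gamma$ in \eqref{introineq} has the optimal order.

\medskip\noindent (iii) For $N$ accounts whose coefficients may depend on all the noises, the problem is uniquely solvable when $N\ge e^{C/\gamma}$. For small $\gamma$ and any $N\le e^{c/\gamma}$, its value can be $-\infty$. For conditionally independent copies of one market, the value converges to that of \eqref{cmv} at rate $1/N$.

\medskip
The proof of \eqref{introineq} shows that a negative power of a high conditional moment of a shortfall is a supermartingale, up to a controlled error. This is similar in spirit to Borell's reverse hypercontractivity \cite{B1982}. We turn it into an $L^2$ bound by the good-$\lambda$ method of Burkholder and Gundy \cite{BG1970}.

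Section~\ref{sec2} proves \eqref{introineq} and the stochastic maximum principle (SMP). Section~\ref{sec3} treats the efficient frontier, the three regimes and finite populations. Section~\ref{sec4} concludes.

\section{A conditional control problem with coupled initial-terminal values}\label{sec2}

Fix $T>0$ and a complete probability space $(\Omega,\F,\PP)$ carrying an $n$-dimensional Brownian motion $W$. Let $\FF=\{\F_t\}$ be the augmented filtration generated by $W$ and by an initial $\sigma$-field $\F_0$ independent of $W$. Fix $1\le m\le n$, and write $v=(v^0,v^1)\in\R^m\times\R^{n-m}$ for $v\in\R^n$. Let $\GG$ be the augmented filtration of \eqref{obs}. The $\GG$-optional projection of a process $\phi$ is denoted by $\pi_t(\phi)=\E[\phi_t\mid\G_t]$. The space $L^2_\FF$ consists of the $\FF$-progressive processes with $\|\phi\|^2:=\E\int_0^T|\phi_t|^2\dd t<\infty$. The symbol $\gg0$ means uniformly positive definite, and inequalities between integrands hold $\dd t\otimes\dd\PP$-a.e.

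\medskip\noindent\textbf{Assumption (H1)} The processes $r,B,\sigma,h$ are bounded, $\FF$-progressive and do not depend on the control, and $\sigma\sigma^\top\gg0$.

\medskip
Put
\[
\theta=\sigma^\top(\sigma\sigma^\top)^{-1}B^\top,\qquad \Pi=\sigma^\top(\sigma\sigma^\top)^{-1}\sigma,\qquad \Pi^0=(\sigma^0)^\top(\sigma\sigma^\top)^{-1}\sigma^0.
\]
Thus $Bu=\langle\theta,\sigma^\top u\rangle$, the matrix $\Pi$ is the orthogonal projection onto the range of $\sigma^\top$, and $\Pi^0$ is its upper left $m\times m$ block. Throughout, $K>0$ is a common bound for $|r|$, $|\theta|$ and $|h|$.

\medskip\noindent\textbf{Assumption (H2)} There is $\rho\in[0,1)$ such that $\sigma^0(\sigma^0)^\top\le\rho^2\sigma\sigma^\top$, or equivalently $\Pi^0\le\rho^2I$.

\medskip
Under (H1), such a $\rho$ exists if and only if $\sigma^1(\sigma^1)^\top\gg0$.

Let $U\subseteq\R^d$ be nonempty, closed and convex, and let the subfiltration $\mathbb H=\{\mathcal H_t\}$ of $\FF$ be the investor's information. Let $\mathcal U_{ad}$ be the set of $U$-valued, $\mathbb H$-progressive elements of $L^2_\FF$. With $x$ given by \eqref{wealth}, consider
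\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tf(t,x_t,u_t)\,\dd t+\Phi(x_T,y_0)\Big],\qquad y_0:=\E[x_T\mid\G_T].
\end{equation}

\noindent\textbf{Assumption (H3)} i) The function $f$ is $\FF$-progressive and $\Phi$ is $\F_T$-measurable. They are continuously differentiable in $(x,u)$ and $(x,y)$, respectively. Uniformly in $(\omega,t)$, they grow at most quadratically and their derivatives grow at most linearly.

\noindent ii) The function $f$ is convex in $(x,u)$, and $\Phi(x,y)-\kappa(x-y)^2$ is convex for some constant $\kappa>0$.

\medskip\noindent\textbf{Problem (CFBIT)} Minimize $J$ over $\mathcal U_{ad}$.

\medskip
Problem \eqref{cmv} is the case $f=0$, $\Phi(x,y)=(x-y)^2-\lambda x$.

\subsection{A coercivity estimate}\label{sub21}

In this subsection (H1) is in force. The letter $C$ denotes constants bounded by $\exp\{c(1+KT+K^2T)\}$ with $c$ absolute. We use the standard estimate for backward stochastic differential equations (BSDEs) \cite{EPQ1997}: for square-integrable $\F_T$-measurable $\xi$, the equation $\dd X=(rX+\langle Z,\theta\rangle)\dd t+\langle Z,\dd W\rangle$, $X_T=\xi$, has a unique square-integrable solution, and
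\begin{equation}\label{bsde}
\E\sup_{t\le T}X_t^2+\|Z\|^2\le C\,\E\xi^2 .
\end{equation}
The same holds with $r$ replaced by $0$.

Define $\mathbb Q$ and $\PP^0$ by the Girsanov densities $\mathcal E(-\int\langle\theta,\dd W\rangle)_T$ and $\mathcal E(-\int\langle h,\dd W^0\rangle)_T$. Under $\PP^0$, the process $Y$ is an $\FF$-Brownian motion. Hence $\G_0$ is trivial and all $\GG$-martingales are continuous. The innovation $\nu=Y-\int\pi(h)\dd t$ is a $\GG$-Brownian motion under $\PP$, and the density of $\PP^0$ on $\G_t$ is $\mathcal E(-\int\langle\pi(h),\dd\nu\rangle)_t$; see \cite[Chapter 7]{LS2001}.

\begin{lemma}\label{lefilter}
Let $\phi$ be bounded and $\FF$-adapted, with $\dd\phi=b\,\dd t+\langle v,\dd W\rangle$ and $\E\int_0^T(|b|+|v|^2)\dd t<\infty$. Then
\[
\dd\pi_t(\phi)=\pi_t(b)\,\dd t+\big\langle\pi_t(v^0)+\pi_t(\phi h)-\pi_t(\phi)\pi_t(h),\dd\nu_t\big\rangle .
\]
\end{lemma}
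\begin{proof}
For square-integrable $\phi_0$, $b$ and $v$, this is the classical filtering equation \cite{FKK1972}, \cite[Theorem 8.1]{LS2001}. In general, replace $b$ by $b\one_{\{|b|\le j\}}$. This changes $\phi$ by at most $\int_0^T|b|\one_{\{|b|>j\}}\dd t$, which tends to zero in $L^1$. By Doob's maximal inequality, every term of the equation converges uniformly in probability as $j\to\infty$.
\end{proof}

The price of an observed claim is not observed in general. It does have an observed majorant.

\begin{lemma}\label{ledom}
For each square-integrable $\G_T$-measurable $\xi$ there is a continuous $\GG$-adapted process $S$ such that $\E^{\mathbb Q}[|\xi|\mid\F_t]\le S_t$ for all $t$, and $\E\sup_tS_t^2\le C\,\E\xi^2$.
\end{lemma}
\begin{proof}
The Girsanov kernels between $\mathbb Q$ and $\PP^0$ in $\FF$, and between $\PP^0$ and $\PP$ in $\GG$, are bounded by $2K$. Two applications of the conditional H\"older inequality give
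\[
\E^{\mathbb Q}[|\xi|\mid\F_t]\le C\,\E^{\PP^0}\big[|\xi|^{4/3}\mid\F_t\big]^{3/4}=C\,\E^{\PP^0}\big[|\xi|^{4/3}\mid\G_t\big]^{3/4}\le C\,\E\big[|\xi|^{16/9}\mid\G_t\big]^{9/16}=:S_t .
\]
The equality holds because the future increments of $Y$ are independent of $\F_t$ under $\PP^0$. Doob's inequality with exponent $9/8$ gives the bound on $S$.
\end{proof}

Fix $a\in\R$ and $u\in L^2_\FF$. Put $\eta=\E[x_T\mid\G_T]$ and $D_t=\exp(KT-\int_0^tr_s\dd s)$, so that $1\le D\le e^{2KT}$. Let $(V,Z)$ and $(V',Z')$ solve
\begin{equation}\label{split}
\left\{\begin{aligned}
&\dd V_t=\langle Z_t,\theta_t\dd t+\dd W_t\rangle,&&V_T=D_T\eta,\\
&\dd V'_t=\langle Z'_t,\theta_t\dd t+\dd W_t\rangle,&&V'_T=D_T(x_T-\eta).
\end{aligned}\right.
\end{equation}
By uniqueness, $V+V'=Dx$ and $Z+Z'=D\sigma^\top u$. The last vector lies in the range of $\Pi$. Together with \eqref{bsde}, this gives
\begin{equation}\label{err}
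|Z-\Pi Z|\le|Z'|,\qquad |\E V_0|^2+\|Z'\|^2\le C\big(a^2+\V(x_T)\big).
\end{equation}
In particular, for every unit vector $\iota\in\R^m$,
\begin{equation}\label{angle}
|\langle\iota,Z^0\rangle|\le\langle\Pi^0\iota,\iota\rangle^{1/2}|Z|+|Z'|.
\end{equation}

We prove the main estimate under a condition weaker than (H2), which will be needed for finite populations.

\begin{theorem}\label{thmain}
There is an absolute constant $C_0$ with the following property. Let (H1) hold, let $\rho\in[0,1)$, and put
\[
\gamma=1-\rho^2,\qquad \Gamma=\exp\big\{C_0(1+KT+K^2T)/\gamma\big\}.
\]
Suppose that
\begin{equation}\label{weak}
\pi(w\Pi^0)\le\rho^2I\quad\text{for every $\FF$-progressive $w$ with $0\le w\le\Gamma$ and $\pi(w)\le1$},
\end{equation}
as is the case under (H2). Then, for all $a\in\R$ and $u\in L^2_\FF$,
\begin{equation}\label{main}
\E x_T^2+\|\sigma^\top u\|^2\le\Gamma\big(a^2+\V(x_T)\big).
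\end{equation}
\end{theorem}
\begin{proof}
Since $V_t=\E^{\mathbb Q}[D_T\eta\mid\F_t]$, Lemma~\ref{ledom} provides a continuous $\GG$-adapted $S$ with $|V|\le S$ and $\E(S^*)^2\le C_1\E\eta^2$. Here $S^*=\sup_tS_t$, and $C_1\ge1$ is a constant of type $C$. Set
\[
k=\frac4\gamma,\qquad R=\sqrt{24C_1},\qquad \delta=\big(R^2e^{5+20K^2T}\big)^{-k},\qquad \Delta=\frac{(R+2)^k}{\delta},\qquad \Xi=\int_0^T\pi_t(|Z'|^2)\,\dd t .
\]
For $C_0$ large enough, $\Delta\le\Gamma$. We claim that, for every $\ell>|\E V_0|$,
\begin{equation}\label{good}
\PP\big(\eta>2\ell,\ S^*<R\ell,\ k^2\Delta\,\Xi\le\ell^2\big)\le R^{-2}\,\PP(S^*\ge\ell).
\end{equation}
The number $S_0$ is deterministic. We may assume $S_0<R\ell$, since otherwise the event on the left is empty.

\smallskip\noindent\emph{Step 1: a conditional shortfall moment.} Define the $\GG$-stopping times
\[
\tau=\inf\{t:S_t\ge\ell\}\wedge T\ \le\ \tau'=\inf\{t:S_t\ge R\ell\}\wedge T,
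\]
and put
\[
\varphi(y)=\big((2-y/\ell)^+\big)^k,\qquad F_t=\delta+\pi_t\big(\varphi(V_{\cdot\wedge\tau'})\big).
\]
As $k\ge4$, the function $\varphi$ is convex and $C^2$. It satisfies $(\varphi')^2=k'\varphi\varphi''$ with $k'=k/(k-1)$.

We have $F_\tau\ge1$. Indeed, if $S_0<\ell$, then $V_\tau\le S_\tau\le\ell$, so $\varphi(V_\tau)\ge1$. If $S_0\ge\ell$, then $\tau=0$, and Jensen's inequality gives $\E\varphi(V_0)\ge\varphi(\E V_0)\ge1$.

The event in \eqref{good} belongs to $\G_T$. On it, $\tau'=T$ and $S_T\ge V_T\ge\eta>2\ell$. Consequently $\tau<T$ and $F_{\tau'}=\delta$ on this event.

\smallskip\noindent\emph{Step 2: a supermartingale.} For $t<\tau'$ put $w=\varphi(V)/F$ and $\psi=\varphi''(V)/F$, and set both to zero afterwards. Since $|V|\le R\ell$ before $\tau'$,
\[
0\le w\le\Delta,\qquad \pi(w)\le1,\qquad 0\le\psi\le k^2\Delta/\ell^2 .
\]
Moreover $|\varphi'(V)|/F=\sqrt{k'w\psi}$ before $\tau'$. Write
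\[
A=\pi(\psi|Z|^2)^{1/2},\qquad A'=\pi(\psi|Z'|^2)^{1/2}+2K .
\]
By It\^o's formula and Lemma~\ref{lefilter}, $\dd F/F=\mu\,\dd t+\langle\varsigma,\dd\nu\rangle$ on $[0,\tau']$, where
\[
\mu=\tfrac12A^2+\frac{\pi(\varphi'(V)\langle Z,\theta\rangle)}{F},\qquad
\varsigma=\frac{\pi(\varphi'(V)Z^0)}{F}+\pi(wh)-\pi(w)\pi(h).
\]
The conditional Cauchy--Schwarz inequality, \eqref{angle} and \eqref{weak} yield
\[
\mu\ge\tfrac12A^2-K\sqrt{k'}A,\qquad |\varsigma|\le\sqrt{k'}\,(\rho A+A').
\]
Let $\chi=(k+1)/(k-1)=(4+\gamma)/(4-\gamma)$. Then $\chi\le2$ and $\chi\rho^2\le1-\gamma/2=1-2/k$. Also $K\sqrt{k'}\le A'$. The drift of $F^{-1/k}$, divided by $F^{-1/k}$, therefore satisfies
\begin{align*}
\frac1k\Big(-\mu+\frac{k+1}{2k}|\varsigma|^2\Big)
&\le\frac1k\Big(-\frac{A^2}2+AA'+\frac\chi2(\rho A+A')^2\Big)\\
&\le\frac1k\Big(-\frac{A^2}{k}+3AA'+A'^2\Big)\\
&\le\Big(\frac94+\frac1k\Big)A'^2\le5\,\pi(\psi|Z'|^2)+20K^2 .
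\end{align*}
It follows that
\[
M_t=F_t^{-1/k}\exp\Big\{-\int_\tau^t\big(5\,\pi_s(\psi|Z'|^2)+20K^2\big)\dd s\Big\}
\]
is a nonnegative local $\GG$-supermartingale on $[\tau,\tau']$. Since $M_\tau\le1$,
\[
\E\big[M_{\tau'}\one_{\{\tau<T\}}\big]\le\PP(\tau<T)\le\PP(S^*\ge\ell).
\]
On the event in \eqref{good} we have $\int_0^T\pi(\psi|Z'|^2)\dd s\le1$, so Step 1 gives $M_{\tau'}\ge\delta^{-1/k}e^{-5-20K^2T}=R^2$. This proves \eqref{good}.

\smallskip\noindent\emph{Step 3: integration over the levels.} Replacing $(a,u)$ by $(-a,-u)$ gives \eqref{good} for $-\eta$. Hence, for $\ell>|\E V_0|$,
\[
\PP(|\eta|>2\ell)\le2R^{-2}\,\PP(S^*\ge\ell)+\PP(S^*\ge R\ell)+\PP(k^2\Delta\,\Xi>\ell^2).
\]
Integrating against $2\ell\,\dd\ell$, and bounding the probability by one for the remaining levels, we get
\[
\tfrac14\E\eta^2\le|\E V_0|^2+3R^{-2}C_1\E\eta^2+k^2\Delta\|Z'\|^2 .
\]
Since $3R^{-2}C_1=1/8$ and $\E\eta^2<\infty$, \eqref{err} gives $\E\eta^2\le Ck^2\Delta\,(a^2+\V(x_T))$. Finally, $\E x_T^2=\E\eta^2+\V(x_T)$, and $\|\sigma^\top u\|^2\le C\,\E x_T^2$ by \eqref{bsde}. Thus \eqref{main} holds for $C_0$ large enough.
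\end{proof}

\begin{remark}
The proof uses the order of the real line, and \eqref{main} is false for two-dimensional states, even with $\rho=0$. Take $h=0$ and $W^1$ scalar. Starting from zero, an integral with respect to $W^1$ reaches $\mathrm{sgn}(W^1_{T/2})(1,0)^\top$ at time $T/2$. Afterwards use no control, and let a bounded matrix $r$ rotate the plane by a quarter turn in the direction $\mathrm{sgn}(W^1_{T/2})$. Then $x_T$ is a nonzero constant. So no energy estimate that is insensitive to the dimension of the state can prove Theorem~\ref{thmain}.
\end{remark}

Call the criterion \eqref{cmv} \emph{uniformly convex} if there is $c>0$ such that $\V(x_T)\ge c\|u\|^2$ for $a=0$ and all $u\in L^2_\FF$. For observed volatilities, (H2) is exactly the right assumption.

\begin{proposition}\label{prnec}
Fix $\sigma$ and $h$ as in (H1), and let $r,B$ range over all bounded $\FF$-progressive processes.

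\noindent i) If $\sigma$ is observed, then \eqref{cmv} is uniformly convex for all $r,B$ if and only if (H2) holds.

\noindent ii) If $\sigma$ is constant and $\lambda>0$, then \eqref{cmv} is bounded below on $L^2_\FF$ for all $r,B$ if and only if (H2) holds.
\end{proposition}
\begin{proof}
Sufficiency follows from Theorem~\ref{thmain}. For necessity in i), take $r=0$ and $B^\top=\sigma^0h$. Then $\dd x=u^\top\sigma^0\dd Y+u^\top\sigma^1\dd W^1$. For observed $u$ the first integral is $\G_T$-measurable, so $c\|u\|^2\le\V(x_T)\le\|(\sigma^1)^\top u\|^2$. The choices $u=\iota\one_{\{|(\sigma^1)^\top\iota|^2<c|\iota|^2\}}$, with $\iota\in\R^d$ rational, show that $\sigma^1(\sigma^1)^\top\ge cI$.

For ii), suppose that $(\sigma^1)^\top\iota=0$ for a unit vector $\iota$. Take $r=0$, $B^\top=\sigma^0h+b\iota$ and $u\equiv s\iota$. Then $x_T=a+s(bT+\iota^\top\sigma^0Y_T)$ is $\G_T$-measurable. For a large constant $b$, its mean tends to $+\infty$ with $s$.
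\end{proof}

\subsection{Stochastic maximum principle}\label{sub22}

The optimality system of Problem (CFBIT) is
\begin{equation}\label{ham}
\left\{\begin{aligned}
&\dd\bar x_t=(r_t\bar x_t+B_t\bar u_t)\dd t+\bar u_t^\top\sigma_t\dd W_t,\qquad \bar x_0=a,\qquad \bar y_0=\E[\bar x_T\mid\G_T],\\
&\dd p_t=-\big(r_tp_t+f_x(t,\bar x_t,\bar u_t)\big)\dd t+\langle q_t,\dd W_t\rangle,\\
&p_T=\Phi_x(\bar x_T,\bar y_0)+\E[\Phi_y(\bar x_T,\bar y_0)\mid\G_T],\\
&\big\langle\E[B_t^\top p_t+\sigma_tq_t+f_u(t,\bar x_t,\bar u_t)\mid\mathcal H_t],\,v-\bar u_t\big\rangle\ge0\quad\text{for all }v\in U .
\end{aligned}\right.
\end{equation}
The conditional expectation in $p_T$ takes the place of the expectation of $\Phi_y$ in \cite{LSW2026}. The duality calculation is the usual one. What Theorem~\ref{thmain} adds is solvability.

\begin{theorem}\label{thsmp}
Let (H1)--(H3) hold. Then Problem (CFBIT) has a unique optimal control. The system \eqref{ham} has a unique square-integrable adapted solution $(\bar x,\bar u,p,q)$ with $\bar u\in\mathcal U_{ad}$, and $\bar u$ is that optimal control.
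\end{theorem}
\begin{proof}
The map $u\mapsto(x,x_T,y_0)$ is affine and continuous in $L^2$. By (H3), $J$ is continuous and $J(u)-\kappa\V(x_T)$ is convex. By Theorem~\ref{thmain} with $a=0$, the quadratic part of $u\mapsto\V(x_T)$ is at least $c\|u\|^2$ for some $c>0$. So $J$ is strongly convex, and it has a unique minimizer on the closed convex set $\mathcal U_{ad}$.

Let $\bar u,u\in\mathcal U_{ad}$, and let $x^1$ solve \eqref{wealth} with initial value $0$ and control $u-\bar u$. By dominated convergence, the derivative of $J$ at $\bar u$ in the direction $u-\bar u$ is
\[
\E\Big[\int_0^T\big(f_xx^1_t+\langle f_u,u_t-\bar u_t\rangle\big)\dd t+\Phi_xx_T^1+\Phi_y\,\E[x_T^1\mid\G_T]\Big].
\]
The last two terms have expectation $\E[p_Tx_T^1]$. By It\^o's formula for $px^1$, the derivative equals
\[
\E\int_0^T\langle B_t^\top p_t+\sigma_tq_t+f_u,\,u_t-\bar u_t\rangle\,\dd t .
\]
By convexity, $\bar u$ is optimal if and only if this is nonnegative for all $u\in\mathcal U_{ad}$. Taking $u=v$ on an $\mathbb H$-progressive set and $u=\bar u$ elsewhere, with $v$ in a countable dense subset of $U$, shows that this is equivalent to the last line of \eqref{ham}. Since $\bar u$ determines $(\bar x,p,q)$, the theorem follows.
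\end{proof}

\section{Efficient strategies}\label{sec3}

We return to \eqref{cmv}, with $U=\R^d$ and $\mathbb H=\FF$. From now on $c$ and $C$ denote positive constants that depend only on $K$ and $T$.

\subsection{The conditional efficient frontier}\label{sub31}

Let $\M$ be the space of terminal wealths attainable from $a=0$. It is closed in $L^2$ by \eqref{bsde}. Write $\V(\cdot,\cdot)$ for the bilinear form of $\V$, and define the squared conditional Sharpe ratio
\[
\Theta=\sup_{\xi\in\M\setminus\{0\}}\frac{(\E\xi)^2}{\V(\xi)} .
\]

\begin{theorem}\label{thfront}
Let (H1)--(H2) hold. Then $\Theta\le\Gamma$, and the following statements are true.

\noindent i) There are unique $\xi^\circ\in e^{\int_0^Tr\dd t}+\M$ and $\xi^*\in\M$ such that $\V(\xi^\circ,\xi)=0$ and $\V(\xi^*,\xi)=\E\xi$ for all $\xi\in\M$. The unique efficient strategy has terminal wealth $\bar x_T=a\xi^\circ+\frac\lambda2\xi^*$. If $\Theta>0$, the efficient frontier is
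\[
\V(\bar x_T)=a^2\V(\xi^\circ)+\frac{(\E\bar x_T-a\E\xi^\circ)^2}{\Theta},\qquad \E\bar x_T\ge a\E\xi^\circ .
\]

\noindent ii) $1+\Theta=\min\{\E H^2:\ H\in\M^\perp,\ \E[H\mid\G_T]=1\}$.

\noindent iii) For $\eta\in L^2(\G_T)$, let $x^\eta$ minimize $\E(x_T-\eta-\lambda/2)^2$ subject to \eqref{wealth}. The map $\eta\mapsto\E[x_T^\eta\mid\G_T]$ is a contraction with constant $1-1/\Gamma$. Its fixed point is $\bar y_0$, and $x^{\bar y_0}=\bar x$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thmain}, $\V(\xi)\le\E\xi^2\le\Gamma\V(\xi)$ on $\M$. Hence $\Theta\le\Gamma$ and $(\M,\V)$ is a Hilbert space. The Riesz theorem gives $\xi^\circ$ and $\xi^*$, with $\Theta=\V(\xi^*)=\E\xi^*$. Every attainable terminal wealth has the form $a\xi^\circ+\xi$ with $\xi\in\M$, and its cost is
\[
a^2\V(\xi^\circ)-\lambda a\E\xi^\circ+\V\big(\xi-\tfrac\lambda2\xi^*\big)-\tfrac14\lambda^2\Theta .
\]
This proves i).

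The variable $H=1-\xi^*+\E[\xi^*\mid\G_T]$ is feasible in ii), and $\E H^2=1+\Theta$. For any feasible $H$ and $\xi\in\M$ we have $\E\xi=\E[(1-H)(\xi-\E[\xi\mid\G_T])]$. Thus $\Theta\le\E(1-H)^2=\E H^2-1$.

Let $P_\M$ and $P_\G$ be the orthogonal projections onto $\M$ and $L^2(\G_T)$. The map in iii) is affine with linear part $P_\G P_\M P_\G$, whose norm is $\|P_\G P_\M\|^2$. This is at most $1-1/\Gamma$, because $\E(P_\G\xi)^2=\E\xi^2-\V(\xi)$. By i), $\bar x_T-\bar y_0-\lambda/2$ is orthogonal to $\M$, so $x^{\bar y_0}=\bar x$.
\end{proof}

\begin{remark}
Part ii) is a conditional form of the Hansen--Jagannathan bound \cite{HJ1991}. Part iii) extends the embedding of \cite{ZL2000}, with a claim in place of the scalar parameter. Each step of the iteration is a classical quadratic hedging problem, whose feedback solution is given by a stochastic Riccati equation \cite{KT2002,L2004}.
\end{remark}

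\begin{remark}\label{redet}
For deterministic coefficients and $h=0$, the splitting of \cite{P2016} gives explicit formulas. Write $\hat x=\pi(x)$ and $\hat u=\pi(u)$. It\^o's formula yields
\begin{align*}
\V(x_T)&=\E\int_0^Te^{\int_t^T(2r-|\theta|^2)\dd s}\Big(\big|\sigma^\top(u-\hat u)+\theta(x-\hat x)\big|^2+\big|(\sigma^1)^\top\hat u\big|^2\Big)\dd t,\\
\E x_T&=ae^{\int_0^Tr\dd s}+\E\int_0^Te^{\int_t^Tr\dd s}B\hat u\,\dd t .
\end{align*}
With $\Sigma=\sigma^1(\sigma^1)^\top$, pointwise minimization gives
\[
\bar u_t=-(\sigma_t\sigma_t^\top)^{-1}B_t^\top\big(\bar x_t-\pi_t(\bar x)\big)+\frac\lambda2e^{\int_t^T(|\theta|^2-r)\dd s}\,\Sigma_t^{-1}B_t^\top,\qquad
\Theta=\int_0^TB_t\Sigma_t^{-1}B_t^\top e^{\int_t^T|\theta|^2\dd s}\dd t .
\]
For $\sigma^0=0$ we recover the strategy and frontier of \cite{ZL2000,LSW2026}.
\end{remark}

\subsection{Three regimes for the conditional Sharpe ratio}\label{sub32}

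Fix $K,T>0$ and let $h=0$. Consider all markets, of any dimensions, that satisfy (H1)--(H2) with the bound $K$ and a given $\rho$. Let $\Theta_3(\rho)$ be the supremum of $\Theta$ over these markets. Let $\Theta_2(\rho)$ be the supremum over those in which $r$ is observed, and $\Theta_1(\rho)$ the supremum over those in which $r$, $B$ and $\sigma$ are observed.

\begin{theorem}\label{ththree}
There are $c,C,\gamma_0>0$, depending only on $K$ and $T$, such that for $\gamma=1-\rho^2\le\gamma_0$,
\[
\frac c\gamma\le\Theta_1(\rho)\le\frac C\gamma,\qquad e^{c/\sqrt\gamma}\le\Theta_2(\rho)\le e^{C/\sqrt\gamma},\qquad e^{c/\gamma}\le\Theta_3(\rho)\le e^{C/\gamma}.
\]
The lower bounds already hold for one stock with the constant volatility $\sigma=(\rho,\sqrt\gamma)$.
\end{theorem}
\begin{proof}[Proof of the upper bounds]
The bound for $\Theta_3$ is in Theorem~\ref{thfront}. For the other two, take $a=0$ and use \eqref{split}--\eqref{angle}. Now $V_T$ is $\G_T$-measurable. Since $(\E x_T)^2\le\E\eta^2\le\E V_T^2$, it suffices to bound $\E V_T^2$ in terms of $\V(x_T)$.

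\smallskip\noindent\emph{Step 1: all coefficients observed.} The first BSDE in \eqref{split} can then be solved in $\GG$. So $V_0$ is constant and $Z=(Z^0,0)$, and
\[
|Z'|^2\ge|Z-\Pi Z|^2=|Z^0|^2-\langle\Pi^0Z^0,Z^0\rangle\ge\gamma|Z|^2 .
\]
By \eqref{err}, $\E V_T^2\le C(V_0^2+\|Z\|^2)\le C\gamma^{-1}\V(x_T)$.

\smallskip\noindent\emph{Step 2: only $r$ observed; choice of a short interval.} Write
\[
\E[V_T\mid\G_t]=\E V_T+\int_0^t\langle\zeta,\dd W^0\rangle,\qquad O_t=V_t-\E[V_T\mid\G_t].
\]
Since $O_T=0$, we have
\begin{equation}\label{osc}
O_t=-\E^{\mathbb Q}\Big[\int_t^T\langle\zeta_s,\theta^0_s\rangle\dd s\,\Big|\,\F_t\Big].
\end{equation}
Thus $|\E O_0|\le C\|\zeta\|$ by Lemma~\ref{ledom}. As $\E V_T=\E V_0-\E O_0$, we get $\E V_T^2\le2|\E V_0|^2+C\|\zeta\|^2$. In view of \eqref{err}, it remains to prove
\begin{equation}\label{goal}
\|\zeta\|^2\le e^{C/\sqrt\gamma}\|Z'\|^2 .
\end{equation}
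By scaling we may assume $\|\zeta\|=1$. Put $g_t=(\E|\zeta_t|^2)^{1/2}$. For $j\ge0$, let $t_j$ be the first time with $\int_{t_j}^Tg^2\dd t=4^{-j}$, and let $d_j=\sum_{i\ge j}2^{j-i}(t_{i+1}-t_i)$. Then $\sum_jd_j\le2T$, and the Cauchy--Schwarz inequality gives
\[
\Big(\int_{t_j}^Tg\,\dd t\Big)^2\le\Big(\sum_{i\ge j}2^{-i}\sqrt{t_{i+1}-t_i}\Big)^2\le2\cdot4^{-j}d_j .
\]
Let $j_0$ be a positive integer, to be chosen below. Some $j<j_0$ satisfies $d_j\le2T/j_0$. For the interval $[s,s']=[t_j,t_{j+1}]$ and $m_0=\int_s^{s'}g^2\dd t=\frac34\,4^{-j}$, we obtain
\[
s'-s\le\frac{2T}{j_0},\qquad \Big(\int_s^Tg\,\dd t\Big)^2\le\frac{6T}{j_0}m_0,\qquad m_0\ge4^{-j_0}.
\]
Apply Lemma~\ref{ledom} to $\xi=K\int_s^T|\zeta|\dd t$, and set $\bar S_t=(\E\xi^2)^{1/2}+\max_{[s,t]}S$. This process is continuous, increasing, $\GG$-adapted and bounded away from zero. By \eqref{osc} and Minkowski's inequality,
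\begin{equation}\label{sbar}
|O|\le\bar S\ \text{ on }[s,T],\qquad \E\bar S_T^2\le Cm_0/j_0 .
\end{equation}

\smallskip\noindent\emph{Step 3: an exponential weight on $[s,s']$.} Put
\[
k=\gamma^{-1/2},\qquad \phi=e^{kO/\bar S},\qquad w=\frac{\phi}{\pi(\phi)},\qquad L=\frac{\bar S}{k}\log\pi(\phi).
\]
Then $\pi(w)=1$, $w\le e^{2k}$ and $|L|\le\bar S$. Let $A=\pi(w|Z|^2)^{1/2}$ and $A'=\pi(w|Z'|^2)^{1/2}$. Because $h=0$, the projection $\pi_t$ of an adapted process coincides with conditioning on $\G_T$. It therefore commutes with integration against $\dd\bar S$. It\^o's formula and the filtering equation give
\[
\dd L=\mu\,\dd t+\langle\pi(wZ^0)-\zeta,\dd W^0\rangle+\frac{L-\pi(wO)}{\bar S}\,\dd\bar S,\qquad
\mu=\pi(w\langle Z,\theta\rangle)+\frac{k}{2\bar S}\big(A^2-|\pi(wZ^0)|^2\big).
\]
Here we used $\pi(w|Z-(\zeta,0)|^2)-|\pi(wZ^0)-\zeta|^2=A^2-|\pi(wZ^0)|^2$. By \eqref{angle} and (H2),
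\[
|\pi(wZ^0)|^2\le(\rho A+A')^2\le(1-\gamma/2)A^2+3A'^2/\gamma .
\]
The process $\Lambda=L+2\bar S$ lies in $[\bar S,3\bar S]$, and its $\dd\bar S$ coefficient is nonnegative. Moreover,
\[
2\Lambda\mu\ge\frac{\sqrt\gamma}{2}A^2-9\gamma^{-3/2}A'^2-6K\bar SA\ge\frac{\sqrt\gamma}{4}A^2-9\gamma^{-3/2}A'^2-\frac{36K^2}{\sqrt\gamma}\bar S^2 .
\]
Since $|\pi(wZ^0)|\le A$, we also have $\frac{\sqrt\gamma}4A^2+|\pi(wZ^0)-\zeta|^2\ge\frac{\sqrt\gamma}8|\zeta|^2$. Apply It\^o's formula to $\Lambda^2$ on $[s,s']$. The stochastic integral is a martingale, because $\sup\Lambda\in L^2$ and $\pi(wZ^0)-\zeta$ is square-integrable. Hence
\[
\frac{\sqrt\gamma}{8}m_0\le\Big(9+\frac{36K^2(s'-s)}{\sqrt\gamma}\Big)\E\bar S_T^2+9\gamma^{-3/2}e^{2k}\|Z'\|^2 .
\]
Take $j_0=\lceil C_2/\sqrt\gamma\rceil$ with $C_2=C_2(K,T)$ large. By \eqref{sbar} and $s'-s\le2T/j_0$, the first term on the right is at most $\sqrt\gamma\,m_0/16$. Therefore
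\[
4^{-j_0}\le m_0\le144\,\gamma^{-2}e^{2/\sqrt\gamma}\|Z'\|^2,
\]
which implies \eqref{goal}.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Let $d=m=1$, $n=2$, $\sigma=(\rho,\sqrt\gamma)$ and $a=0$, so that $|\theta|=|B|$. For $r=0$ and $B=K$, Remark~\ref{redet} gives $\Theta=(e^{K^2T}-1)/\gamma$. This settles $\Theta_1$.

Write $[y]_b$ for the projection of $y$ onto $[-b,b]$. If $X$ is centered Gaussian with variance at most $v$, shifting its density by $b$ gives
\begin{equation}\label{tail}
\E(X-[X]_b)^2\le v\,e^{-b^2/(2v)} .
\end{equation}

\smallskip\noindent\emph{An unobserved premium.} Let $k=\gamma^{-1/2}$ and $\dd X=-kX\dd t+\sqrt\gamma\,\dd W^1$ with $X_0=0$. Take
\[
r=0,\qquad B_t=K/2-[2kX_t]_{K/2}\in[0,K],\qquad u_t=e^{-kt}.
\]
Since $\dd(uX)=u(-2kX\dd t+\sqrt\gamma\,\dd W^1)$,
\[
x_T=\frac K2\int_0^Tu\,\dd t+\rho\int_0^Tu\,\dd W^0+u_TX_T+\int_0^Tu_t\big(2kX_t-[2kX_t]_{K/2}\big)\dd t .
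\]
The last three terms are centered, so $\E x_T\ge c\sqrt\gamma$. The first two terms are $\G_T$-measurable. The variance of $2kX_t$ is at most $2\sqrt\gamma$, so \eqref{tail} gives
\[
\V(x_T)\le Ce^{-2T/\sqrt\gamma}+Ce^{-K^2/(16\sqrt\gamma)} .
\]
This proves the lower bound for $\Theta_2$.

\smallskip\noindent\emph{An unobserved rate.} Take $B=0$, and $r=0$ on $[0,T/2]$. For $t<T/2$ put $\ell_t=(T/2-t)^{-1/2}$ and $s(t)=\int_0^t\ell_v^2\,\dd v$. The relations $\beta^j_{s(t)}=\int_0^t\ell\,\dd W^j$ define independent Brownian motions on $[0,\infty)$. If $\tau$ is a stopping time for them with $\E\tau<\infty$, the portfolio $u_t=\rho^{-1}\ell_t\one_{\{t<T/2,\ s(t)\le\tau\}}$ is in $L^2_\FF$. It produces
\begin{equation}\label{half}
x_{T/2}=\beta^0_\tau+\alpha\beta^1_\tau,\qquad \alpha=\sqrt\gamma/\rho .
\end{equation}
Choose $\varepsilon\in(0,1)$, depending only on $KT$, with $(1+\varepsilon)^2/(1-\varepsilon)\le e^{KT/2}$. Provided $\beta^0_\tau\ne0$, put
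\begin{equation}\label{rate}
X=\frac{\alpha\beta^1_\tau}{\beta^0_\tau},\qquad
G=\frac{(1+\varepsilon)(1+\varepsilon\one_{\{\beta^0_\tau>0\}})}{1+[X]_\varepsilon},\qquad r_t=\frac2T\log G\quad(t>T/2).
\end{equation}
Then $G$ is $\F_{T/2}$-measurable, $0\le r\le K$, and
\begin{equation}\label{eta}
x_T=\eta_0\,\frac{1+X}{1+[X]_\varepsilon},\qquad \eta_0=(1+\varepsilon)\big(\beta^0_\tau+\varepsilon(\beta^0_\tau)^+\big),\qquad \E\eta_0=\tfrac12\varepsilon(1+\varepsilon)\E|\beta^0_\tau| .
\end{equation}
We use a square-root boundary, as in Shepp \cite{S1967}: let $\tau=\inf\{s:2(\beta^0_s)^2\ge1+s\}$. From $\E[\tau\wedge s]=\E(\beta^0_{\tau\wedge s})^2\le\frac12(1+\E[\tau\wedge s])$ we get $\E(\beta_\tau^0)^2=\E\tau\le1$. Also $|\beta^0_\tau|\ge1/\sqrt2$, so $\E\eta_0\ge\varepsilon/3$.

Both $\tau$ and $\eta_0$ are $\G_T$-measurable. Given $\G_T$, the variable $X$ is centered Gaussian with variance $\alpha^2\tau/(\beta^0_\tau)^2\le2\alpha^2$. By \eqref{tail},
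\[
\V(x_T)\le\E(x_T-\eta_0)^2\le2e^{KT}\alpha^2e^{-\varepsilon^2/(4\alpha^2)} .
\]
In particular $\E x_T\ge\varepsilon/4$ for small $\gamma$. Hence $\liminf_{\gamma\to0}\gamma\log\Theta_3\ge\varepsilon^2/4$.
\end{proof}

\subsection{Finitely many accounts}\label{sub33}

Let $W^0,W^1,\dots,W^N$ be independent Brownian motions, possibly multidimensional, with joint augmented filtration $\FF^N$. Account $i$ evolves according to
\[
\dd x^i_t=(r^i_tx^i_t+B^i_tu^i_t)\dd t+(u^i_t)^\top\big(\sigma^{i,0}_t\dd W^0_t+\sigma^{i,1}_t\dd W^i_t\big),\qquad x^i_0=a .
\]
All coefficients and controls are $\FF^N$-progressive, and the controls are square-integrable. Each $(r^i,B^i,\sigma^i)$, with $\sigma^i=(\sigma^{i,0},\sigma^{i,1})$, satisfies the bounds in (H1)--(H2) with the same $K$ and $\rho$. For $\xi=(\xi^1,\dots,\xi^N)$, put
\[
\xi^{(N)}=\frac1N\sum_{i=1}^N\xi^i,\qquad \V_N(\xi)=\frac1N\sum_{i=1}^N\E(\xi^i-\xi^{(N)})^2 .
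\]
The manager minimizes $J_N=\V_N(x_T)-\lambda\E x_T^{(N)}$.

\begin{theorem}\label{thN}
Let $\Gamma$ be as in Theorem~\ref{thmain}.

\noindent i) If $N\ge2\Gamma^2/\gamma$, then $J_N$ has a unique minimizer, and all controls satisfy
\begin{equation}\label{Nest}
\frac1N\sum_{i=1}^N\Big(\E(x_T^i)^2+\|(\sigma^i)^\top u^i\|^2\Big)\le\Gamma^2\big(a^2+\V_N(x_T)\big).
\end{equation}

\noindent ii) There are $c,\gamma_0>0$, depending only on $K$ and $T$, with the following property. If $\gamma\le\gamma_0$ and $N\le e^{c/\gamma}$, then for $B^i=0$ and $\sigma^i=(\rho,\sqrt\gamma)$ there are $\FF^N$-progressive rates $r^i\in[0,K]$ such that $\inf J_N=-\infty$ for every $\lambda>0$.

\noindent iii) Take a market satisfying (H1)--(H2) with $h=0$ and trivial $\F_0$, and let $\bar u$ be its efficient strategy. Let the coefficients of account $i$ and the control $\bar u^i$ be obtained by substituting $W^i$ for the idiosyncratic noise. If $N\ge2\Gamma^2/\gamma$, then
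\[
J(\bar u)-\frac{1+\Gamma^2}{N}\V(\bar x_T)\le\min J_N\le J_N(\bar u^1,\dots,\bar u^N)=J(\bar u)-\frac1N\V(\bar x_T).
\]
\end{theorem}
\begin{proof}
i) Adjoin an independent index $\mathbf i$, uniform on $\{1,\dots,N\}$, and let it generate $\F_0$. Regard the whole of $(W^0,\dots,W^N)$ as observed, so that $m=n$, $h=0$ and $\GG=\FF^N$. Then $x=x^{\mathbf i}$ is a wealth process of the form \eqref{wealth}. The projection $\pi$ averages over the accounts, and $\V(x_T^{\mathbf i})=\V_N(x_T^1,\dots,x_T^N)$.

Let $\Pi_i$ be the projection onto the traded directions of account $i$. For a unit vector $\iota=(\iota^0,\dots,\iota^N)$, (H2) gives $|\Pi_i\iota|\le\rho|\iota^0|+|\iota^i|$. Suppose that $0\le w^i\le\Gamma^2$ and $\frac1N\sum_iw^i\le1$. By the inequalities of Minkowski and Cauchy--Schwarz,
\[
\Big(\frac1N\sum_{i=1}^Nw^i|\Pi_i\iota|^2\Big)^{1/2}\le\rho|\iota^0|+\frac{\Gamma}{\sqrt N}\Big(\sum_{i=1}^N|\iota^i|^2\Big)^{1/2}\le\Big(\rho^2+\frac{\Gamma^2}{N}\Big)^{1/2}\le\Big(1-\frac\gamma2\Big)^{1/2}.
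\]
This is \eqref{weak} with $\gamma/2$ in place of $\gamma$, for which the constant in Theorem~\ref{thmain} is $\Gamma^2$. So \eqref{Nest} holds. It makes $J_N$ strongly convex, which gives the unique minimizer.

ii) Construct $\beta^0,\dots,\beta^N$, $\alpha$ and $\varepsilon$ as for \eqref{half}--\eqref{rate}. For every bounded stopping time $\tau$,
\begin{equation}\label{nem}
\E\max_{1\le i\le N}(\beta^i_\tau)^2\le e\,(1+2\log N)\,\E\tau .
\end{equation}
This is a form of Nemirovski's inequality \cite{DGVW2010}. To check it, take $k=2+2\log N$ and $\Psi(y)=(\delta+\sum_i|y_i|^k)^{2/k}$ with $\delta>0$. H\"older's inequality gives $\frac12\sum_i\partial_{ii}\Psi\le(k-1)N^{2/k}\le e(1+2\log N)$. Apply It\^o's formula and let $\delta\to0$.

For suitable $c$ and $\gamma_0$, our assumptions imply $e(1+2\log N)\alpha^2/\varepsilon^2\le1/2$. Let
\[
\tau=\inf\Big\{s:\ (\beta^0_s)^2\ge1+\frac{\alpha^2}{\varepsilon^2}\max_{1\le i\le N}(\beta_s^i)^2\Big\}.
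\]
By \eqref{nem}, $\E[\tau\wedge s]=\E(\beta^0_{\tau\wedge s})^2\le1+\frac12\E[\tau\wedge s]$, so $\E\tau\le2$. At time $\tau$ we have $|\beta^0_\tau|\ge1$ and $|\alpha\beta^i_\tau/\beta^0_\tau|\le\varepsilon$ for all $i$.

Give every account the portfolio used for \eqref{half}, and define $r^i$ by \eqref{rate} with $\beta^i$ in place of $\beta^1$. The truncation is never active. By \eqref{eta}, starting from zero, every account ends with the same wealth $\eta_0$, and $\E\eta_0>0$. Adding large multiples of these portfolios to any controls leaves $\V_N$ unchanged and sends $J_N$ to $-\infty$.

iii) Given $W^0$, the variables $\bar x^i_T$ are independent and identically distributed with mean $\bar y_0$. Hence $\E(\bar x_T^{(N)}-\bar y_0)^2=\V(\bar x_T)/N$, and the stated equality follows.

Let $\xi^i$ be the terminal wealth of account $i$ from zero capital under any admissible control. Let $(p^i,q^i)$ be the copy of the adjoint process in \eqref{ham}. It satisfies $p^i_T=2(\bar x^i_T-\bar y_0)-\lambda$ and $(B^i)^\top p^i+\sigma^iq^i=0$. It\^o's formula in $\FF^N$ gives $\E[p^i_T\xi^i]=0$. Therefore adding these controls to $(\bar u^1,\dots,\bar u^N)$ changes $J_N$ by
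\[
2\,\E\big[(\bar y_0-\bar x_T^{(N)})\,\xi^{(N)}\big]+\V_N(\xi).
\]
By \eqref{Nest} with $a=0$, $\V_N(\xi)\ge\Gamma^{-2}\E(\xi^{(N)})^2$. The change is thus at least $-\Gamma^2\V(\bar x_T)/N$.
\end{proof}

\section{Conclusion}\label{sec4}

With bounded coefficients and uniformly nondegenerate idiosyncratic volatility, the conditional mean-variance problem and its forward-backward optimality system are uniquely solvable on every finite horizon, whether or not the coefficients are observed. Under common noise, observability of the coefficients decides how fast the problem can degenerate as the idiosyncratic share $\gamma$ tends to zero. The same coercivity estimate shows that the population size needed to guarantee solvability has logarithm of order $1/\gamma$.

Three limitations remain. The bounds in Theorems~\ref{ththree} and~\ref{thN} match in the power of $\gamma$, but not in the constants. The necessity of (H2) is proved only for observed volatilities. Finally, for unobserved coefficients the efficient strategy is obtained from a geometrically convergent iteration, and we do not have a closed form for it.

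\end{document}
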